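# Timed Automata with Silent Transitions Are Undecidable on Every Persistently Oscillating Continuous-time Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time Markov chain (CTMC) moves an initial distribution along a path of distributions. Comparing the probabilities with finitely many thresholds turns this path into a timed word. Guan and Yu showed, under Schanuel's conjecture, that such a path can be checked against a bounded-time logic with time reset. We study unbounded time, with properties given by timed Büchi automata with silent transitions.

Fix a chain, an initial distribution and thresholds, all rational. If the word is finite, model checking is decidable. If the number of letters up to time $T$ is not $o(T)$, we prove that it is undecidable, whatever the spectrum of the chain. These are the only two cases for chains with at most four states, and for generic rate matrices of any size. For generic matrices, an infinite word gives undecidability already for deterministic automata with three clocks. One example is the three-state cycle with unit rates. These results use no conjecture. Infinite words of density zero are left open.

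## 1 Introduction

There are two ways to verify a *continuous-time Markov chain (CTMC)*. The first measures sets of random state executions, specified in continuous stochastic logic [6] or by timed automata [9]. The second follows the single deterministic path $\mu_t=e^{Qt}\mu$ of probability distributions. This view was developed for discrete time in [2].

For continuous time, Guan and Yu [14] introduced *continuous-time linear logic (CLL)*. Its atomic proposition $\langle s,I\rangle$ says that the probability of state $s$ lies in the interval $I$. Its until formulas have several phases, and time is reset after each phase, in the manner of a timed automaton. They showed that CLL model checking is decidable under Schanuel's conjecture.

A CLL formula looks at a bounded time interval and performs a bounded number of resets. We ask what happens when the specification is an actual timed automaton, which may run and reset its clocks forever. A phase of a CLL formula can end at an instant when no proposition changes, so we allow the automaton to take *silent transitions*.

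There are reasons to expect decidability. Emptiness of timed automata is decidable [4,8]. The chain has only one distribution path, and the automaton cannot influence it. The path can also be very simple. For the cycle $s_0\to s_1\to s_2\to s_0$ with unit rates, started in $s_0$,

$$\mu_t(s_0)=\tfrac13+\tfrac23e^{-3t/2}\cos(\sqrt3\,t/2),$$

so the proposition $\langle s_0,[1/3,1]\rangle$ just switches on and off periodically.

We show that this path already has an undecidable model-checking problem, and that so does *every* path whose propositions keep changing at a positive rate. The reduction cannot build a chain to suit its needs. It must work with a given chain, which may have several incommensurable frequencies, Jordan blocks and tangential threshold crossings.

Our method stores a counter as the integer delay between two instants. To copy the delay, the automaton finds two later instants at which it sees nearly the same patterns of changes. A miscopy by $\Delta\ne0$ that recurred at ever higher precision would make $e^{\mathrm i\nu\Delta}$ algebraic for a nonzero algebraic $\nu$. The Hermite–Lindemann theorem forbids this.

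Our contributions, for rational chains and automata with silent transitions, are the following.

- *Proving* undecidability for every fixed path whose number of changes up to time $T$ is not $o(T)$ (Theorem 1).
- *Reducing* the specification to a deterministic automaton with three clocks, when the spectrum satisfies a generic separation condition (Theorem 2).
- *Classifying* the paths of separated chains and of one-frequency chains: model checking is decidable exactly when the propositions eventually stop changing (Corollary 1).

**Organization of this paper.** Section 2 collects the results we cite. Sections 3 and 4 define the timed word of a chain and the automata that read it. Section 5 proves the main theorems, using lemmas proved in the appendix. Sections 6 and 7 give a case study and related works, and Section 8 concludes.

## 2 Preliminaries

We write $\{t\}$ for the fractional part of $t$, $\|t\|$ for its distance to $\mathbb Z$, and $\mathbb T$ for the unit circle in $\mathbb C$. A set of times is *syndetic* if, for some $L$, it meets every interval of length $L$ in $\mathbb R^+$.

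**Fact 1 (Hermite–Lindemann [7]).** If $\gamma\neq0$ is algebraic, then $e^\gamma$ is transcendental. In particular, $\pi$ is transcendental.

**Fact 2 (Baker [7, Theorem 3.1]).** Fix logarithms $\lambda_1,\dots,\lambda_n$ of nonzero algebraic numbers, and a degree bound. There is $C$ with the following property. If $\beta_0,\dots,\beta_n$ are algebraic numbers within the degree bound and of height at most $B\ge2$, then $\beta_0+\sum_i\beta_i\lambda_i$ is zero or has modulus greater than $B^{-C}$.

**Fact 3 (Evertse, Schlickewei and Schmidt [13, Theorem 1.2]).** Let $a_1,\dots,a_m,\gamma_1,\dots,\gamma_m$ be nonzero complex numbers, with no ratio $\gamma_i/\gamma_j$ ($i\ne j$) a root of unity. Then $\sum_i a_i\gamma_i^n=0$ has at most $\exp((6m)^{3m})$ solutions $n\in\mathbb Z$.

*Definable* means definable with parameters in the real field with the exponential function and restricted analytic functions. This structure is o-minimal [12], which has the following consequences.

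**Fact 4 ([11]).**

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A bounded definable function on a ray has a limit at infinity.
- In a definable family of finite sets, the cardinalities are bounded.
- A definable real function on $\mathbb T^k$ is continuous at almost every point.

Finally, halting of two-counter machines started with empty counters is undecidable [18]. It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine can execute a given instruction infinitely often [5].

## 3 Symbolic Dynamics of CTMCs

We use the model of [14].

**Definition 1.** A *symbolized CTMC* is a triple $(S,Q,\mathscr I)$. Here $S$ is a finite set of states, and $Q\in\mathbb Q^{S\times S}$ has nonnegative off-diagonal entries and zero column sums. The set $\mathscr I$ consists of finitely many nonempty subintervals of $[0,1]$ with rational endpoints. For $v\in\mathbb R^S$ put

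$$\mathbb S(v)=\{\langle s,I\rangle\in S\times\mathscr I: v(s)\in I\}.$$

A rational initial distribution $\mu$ generates the *path* $\mu_t=e^{Qt}\mu$.

An *event* is a time at which $t\mapsto\mathbb S(\mu_t)$ is not locally constant. Time $0$ also counts as an event. Every positive event is a zero of a *threshold function*, that is, a function $\mu_t(s)-p$ that is not identically zero, where $p$ is an endpoint of an interval in $\mathscr I$. These functions are analytic, so the number $N(T)$ of events in $[0,T]$ is finite.

**Definition 2.** The *timed word* $w$ of the path lists its events, each labelled with the values of $\mathbb S(\mu_t)$ just before it, at it and just after it (only the last two at time $0$). The path is *stable* if $N$ is bounded. It is *persistent* if $\limsup_{T\to\infty}N(T)/T>0$.

**Example 1.** Take the three-state cycle of the introduction with $\mathscr I=\{[1/3,1]\}$. The proposition $\langle s_0,[1/3,1]\rangle$ changes exactly at the times $(2j+1)\pi/\sqrt3$, $j\geq0$. The path is persistent.

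**Definition 3.** The matrix $Q$ has *one frequency* if the imaginary parts of its eigenvalues span a $\mathbb Q$-space of dimension at most one. It is *separated* if each non-real eigenvalue is simple and shares its real part only with its conjugate.

Since $0$ is an eigenvalue, a chain with at most four states has one frequency.

Separation fails only inside a proper algebraic subset of the rate matrices. Indeed, its failure gives a relation $\lambda_a+\lambda_b=\lambda_c+\lambda_d$ between eigenvalues, for two different multisets of indices $\{a,b\}$ and $\{c,d\}$. The product of all the differences $\lambda_a+\lambda_b-\lambda_c-\lambda_d$ is a polynomial in $Q$. It does not vanish at a triangular rate matrix with diagonal entries $1-3^i$, $0\le i<|S|$.

## 4 Timed Automata Specifications

**Definition 4.** A *timed automaton* has finitely many locations, an initial location, a set of accepting locations, finitely many clocks and finitely many edges. An edge is either labelled or *silent*. It has a guard, which compares individual clocks with rational constants, and a set of clocks to reset.

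A *run* on a finite or infinite timed word starts in the initial location with all clocks zero. It is an infinite sequence of consecutive edges, taken at nondecreasing times tending to infinity. All guards must hold, and the labelled edges, with their times, must spell the word. A run is *accepting* if it visits accepting locations infinitely often.

An automaton is *deterministic* if it has at most one run on each timed word. It is a *reachability automaton* if its set of accepting locations cannot be left.

We use clocks as *registers* for fractional parts, by the standard device of wrapping. One clock $\kappa_0$ is silently reset whenever it reaches $1$, so it shows the fractional part of the current time. To *load* this number into a register, reset another clock now and whenever it later reaches $1$.

The stored number is at most the current fractional part exactly when its clock has been reset at or after the last reset of $\kappa_0$. The two are equal exactly when its clock is zero. The finite control can therefore compare the current fractional part with every register, and remember the order of the registers.

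Clocks that reach $1$ together are reset by a single edge, and all other edges require every clock to be below $1$. This bookkeeping is therefore deterministic. A nondeterministic automaton can also *guess* a number in $[0,1)$, by loading at an arbitrary instant.

## 5 Model Checking against Timed Automata

**Problem 1.** Fix a symbolized CTMC and a rational initial distribution, with timed word $w$. Given a timed automaton $\mathcal A$, possibly with silent edges, decide whether $\mathcal A$ has an accepting run on $w$.

Each path thus has its own decision problem, whose only input is the automaton.

**Theorem 1.** *Problem 1 is decidable for every stable path. It is undecidable for every persistent path, with a number of clocks that depends only on the path.*

**Theorem 2.** *Suppose that $Q$ is separated and the path is not stable. Then Problem 1 is undecidable for deterministic reachability automata with three clocks. It is $\Sigma^1_1$-hard for nondeterministic automata with three clocks.*

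**Corollary 1.** *If $Q$ is separated or has one frequency, then Problem 1 is decidable if and only if the path is stable.*

### 5.1 Stable paths

*Proof of the first part of Theorem 1.* Let $0=t_0<\dots<t_n$ be the events. Each positive $t_i$ is a simple zero of some derivative of a threshold function, so it is a computable real. The algorithm contains the values of those differences $t_i-t_j$ that are rational. It can compare each other difference with any rational number by approximation.

Let $D$ be a common denominator of the constants of $\mathcal A$. Compute the integers $\lfloor Dt_i\rfloor$ and the order of the numbers $\{Dt_i\}$. Choose rationals $t_i'$ with the same data and $t_0'=0$.

There is an increasing homeomorphism of $\mathbb R^+$ that commutes with translation by $1/D$ and sends each $t_i$ to $t'_i$. It preserves all guards, so we may replace the $t_i$ by the $t'_i$. The resulting word can be enforced with one extra clock. What remains is the emptiness problem for timed Büchi automata, which is decidable [4,8]. ∎

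**Remark 1.** This algorithm contains finitely many constants that depend on the path. If the spectrum of $Q$ is real, as for reversible and acyclic chains, the path is stable and effectively definable in the real exponential field. Under Schanuel's conjecture the theory of that field is decidable [16]. For such chains the conjecture therefore lets us take the chain as part of the input.

### 5.2 Persistent paths

Let $\omega=(\omega_1,\dots,\omega_k)$ be a basis of the additive group generated by the imaginary parts of the eigenvalues of $Q$. Its entries are real algebraic numbers, linearly independent over $\mathbb Q$. The *phase* at time $t$ is

$$\phi(t)=(e^{\mathrm i\omega_1t},\dots,e^{\mathrm i\omega_kt})\in\mathbb T^k.$$

By the Jordan decomposition, $\mu_t=M(t,\phi(t))$, where

$$M(t,z)=\operatorname{Re}\sum_\lambda v_\lambda(t)\,e^{t\operatorname{Re}\lambda}\,z^{u(\lambda)}.$$

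Here $\lambda$ ranges over the eigenvalues, $v_\lambda$ is a vector of polynomials with algebraic coefficients, and $u(\lambda)\in\mathbb Z^k$ satisfies $u(\lambda)\cdot\omega=\operatorname{Im}\lambda$.

Assume in this subsection that the path is persistent. The product of all threshold functions is a nonzero finite sum $\sum_{a,r}e^{at}t^rF_{a,r}(\phi(t))$. Each $F_{a,r}$ is a Laurent polynomial with algebraic coefficients. Let $F$ be the nonzero one with lexicographically largest $(a,r)$. Dividing by $e^{at}t^r$ gives

$$F(\phi(t))\to0\quad\text{as } t\to\infty \text{ through events}. \tag{1}$$

In particular $k\ge1$.

A zero of $F$ need not produce events, since lower-order terms may prevent them. The first lemma finds a large set of zeros that do. Let $\Omega$ be the set of $y\in\mathbb T^k$ with the following property: for every neighbourhood $U$ of $y$ and every nonempty open interval $J\subseteq(0,1)$, the events $t$ with $\phi(t)\in U$ and $\{t\}\in J$ form a syndetic set.

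**Lemma 1.** *The number of events in a time interval of length one is bounded. Moreover, $F$ has an irreducible factor $P$, with algebraic coefficients and at least two monomials, such that $\Omega\cap\{P=0\}$ is Zariski dense in the hypersurface $\{P=0\}\subseteq(\mathbb C^*)^k$.*

The next lemma lets an automaton certify that two fractional parts are close.

**Lemma 2.**

*(a) For every $\varepsilon>0$ there is $L$ with the following property. For each open interval $J\subseteq(0,1)$ of length at least $\varepsilon$, every time interval of length $L$ contains an event with fractional part in $J$.*

*(b) There is an integer $K$ such that for every $L$ there are $\varepsilon>0$ and $T$ with the following property. If $J$ is an interval of length at most $\varepsilon$, then in any time interval of length $L$ starting after $T$, the events with fractional part in $J$ have at most $K$ different integer parts.*

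For integers $R\geq1$ and $n\geq0$, the *picture of width $R$ at $n$* is the increasing list of the numbers $t-n$, where $t$ ranges over the events in $[n,n+R)$. Two pictures have the same *shape* if they have the same length and corresponding entries have equal integer parts. Their *distance* is then the largest absolute difference of corresponding entries.

**Lemma 3 (Rigidity).** *There are a width $R$ and a real algebraic number $\nu\ne0$ with the following property. Let $n_j,n'_j\to\infty$ be integers such that the pictures at $n_j$ and $n'_j$ have the same shape and their distance tends to zero. Then every accumulation point of the sequence $e^{\mathrm i\nu(n'_j-n_j)}$ is algebraic.*

We can now give the reduction.

*Proof of the second part of Theorem 1.* Fix $K$, $R$ and $\nu$ as above. Take a two-counter machine. Modify it so that, on halting, it empties both counters and executes an instruction *restart*. This instruction requires both counters to be zero and leads to the initial instruction.

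**The automaton.** It first guesses and stores a nonempty open interval $J_0\subseteq(0,1)$ and a number $r_0\in[0,1)$. It then works in consecutive rounds, following the machine's program in its finite control. Round $j\ge1$ executes one instruction, as follows.

1. Guess an integer time $n_j$ and, for each counter $b\in\{1,2\}$, an integer time $m_j^b\ge n_j$. The claimed value of the counter is $c_j^b=m_j^b-n_j$. A zero test is resolved by checking whether $m_j^b=n_j$. Let $\delta_j^b\in\{-1,0,1\}$ be the change prescribed by the instruction, so that $c_j^b+\delta_j^b\geq0$.

2. While passing these times, store the pictures of width $R$ at $n_j$, at each $m_j^b$ and at each $m_j^b+\delta_j^b$. Check that no event in $[n_j,\max_b m_j^b]$ has its fractional part in $J_0$.

3. If $j\ge2$, check that the pictures at $n_{j-1}$ and $n_j$ have the same shape. Do the same for the pictures at $m_{j-1}^b+\delta_{j-1}^b$ and $m_j^b$, for both $b$. The open intervals between the fractional parts of corresponding entries are the *gaps* of round $j$.

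4. Guess $r_j\in(r_{j-1},1)$. Then guess a later time interval, the *test* of round $j$. Check that during the test no event has its fractional part in a gap. Check also that events with fractional part in $(r_{j-1},r_j)$ occur during the test with $K+1$ different integer parts.

The automaton accepts if infinitely many rounds execute *restart*.

By Lemma 1, pictures have bounded length and finitely many shapes. The number of gaps in a round is therefore at most a constant $G$. Apart from $J_0$, only the data of two consecutive rounds are kept. Shapes are held in the finite control and fractional parts in registers. So this is a timed automaton, computable from the machine, and its number of clocks depends only on the path.

**If the automaton accepts, the machine halts.** Consider an accepting run. By step 2 and Lemma 2(a), the values $c_j^b$ are bounded.

The sequence $r_j$ is increasing and bounded, so $r_j-r_{j-1}\to0$. By Lemma 2(b), the durations of the tests tend to infinity. By Lemma 2(a), the lengths of the gaps then tend to zero. Thus Lemma 3 applies to each of the three comparisons in step 3.

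Suppose that $c_j^b\ne c_{j-1}^b+\delta_{j-1}^b$ for some $b$ and infinitely many $j$. By boundedness, the difference equals one integer $\Delta\ne0$ infinitely often. For these $j$,

$$m_j^b-(m_{j-1}^b+\delta_{j-1}^b)=(n_j-n_{j-1})+\Delta .$$

Pass to a subsequence along which $e^{\mathrm i\nu(n_j-n_{j-1})}$ tends to some $\zeta\in\mathbb T$. By Lemma 3, both $\zeta$ and $\zeta e^{\mathrm i\nu\Delta}$ are algebraic. Hence $e^{\mathrm i\nu\Delta}$ is algebraic, contrary to Fact 1.

So from some round on, all counter updates are exact. After a later *restart*, the run follows the true computation from empty counters. It reaches *restart* again, so the machine halts.

**If the machine halts, the automaton accepts.** Let $H$ bound the counters in the periodic computation of the modified machine. By Lemma 1 and compactness, there is an infinite set $\mathcal N\subseteq\mathbb N$ along which the pictures of width $H+R$ have a single shape and their entries converge. The fractional parts of the entries then converge in $[0,1]$.

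Choose $J_0$ with closure disjoint from these finitely many limits. After discarding finitely many members of $\mathcal N$, no entry has its fractional part in $J_0$.

Put $r_j=1-2^{-j}$. We will take $n_j\in\mathcal N$ and $m_j^b=n_j+c_j^b$, with the true counter values. Step 2 then succeeds. So does step 3, since it compares pictures at equal offsets inside wide pictures of the same shape.

It remains to arrange the tests. By Lemma 2(a), there is an integer $L_j$ such that every time interval of length $L_j$ contains the $K+1$ events required in step 4. Apply Lemma 2(b) with $L=(GK+1)L_j$, obtaining $\varepsilon_j$ and $T_j$.

Suppose that the gaps of round $j$ have length at most $\varepsilon_j$. Take any $GK+1$ consecutive half-open blocks of length $L_j$ with integer endpoints after $T_j$. The events in these blocks that fall into gaps have at most $GK$ different integer parts. One block contains no such event, and it is a valid test.

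Finally, choose $n_j\in\mathcal N$ inductively. Take it later than the end of round $j-1$, and so large that every entry of its wide picture is within $\frac12\min(\varepsilon_j,\varepsilon_{j+1})$ of its limit. All gaps of round $j$ then have length at most $\varepsilon_j$, and we obtain an accepting run. ∎

### 5.3 Three clocks

For the two classes of Definition 3, no path lies between the stable and the persistent ones.

**Lemma 4.** *Suppose that the path is not stable.*

*(a) If $Q$ has one frequency, the path is persistent.*

*(b) If $Q$ is separated, there is an atomic proposition whose changes, from some time on, occur exactly at times*

$$t_j=\tau_j+O(e^{-\eta j}),\qquad \tau_j=(\psi+j\pi)/\xi,$$

*one for each large integer $j$. Here $\eta>0$, $\psi\in\mathbb R$, and both $\xi>0$ and $e^{\mathrm i\psi}$ are algebraic. In particular, the path is persistent.*

Corollary 1 follows from Lemma 4 and Theorem 1.

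For Theorem 2, call the events in Lemma 4(b) *ticks*. The automaton recognizes them by their labels and ignores all other events. It waits until a time $T_0\in\mathbb N+\frac12$, resets its clocks, and from then on uses $\kappa_0$ and two registers.

We first describe its behaviour on the *ideal* ticks $\tau_j$. Put $\theta=\pi/\xi$. At tick $j$ the clock $\kappa_0$ shows $x_j=\{\tau_j-\frac12\}$. By Fact 1, $\theta$ is irrational. Also $x_j\ne0$ for every $j\in\mathbb Z$, since $e^{\mathrm i\xi\tau_j}$ is algebraic and so $\tau_j$ is not a nonzero rational.

The *vector* from one tick to a later one is $(m,p)$, where $m$ is the difference of their indices and $p$ is the number of wraps of $\kappa_0$ between them. The position $x_j$ changes by the *displacement* $D(m,p)=m\theta-p$. The finite control can compute vectors modulo $2$.

Consider the subtractive Euclidean algorithm on pairs of vectors $(A,B)$, with $\alpha=D(A)>0$ and $\beta=-D(B)>0$. It starts from $A=(1,\lfloor\theta\rfloor)$ and $B=(1,\lfloor\theta\rfloor+1)$. Each step replaces the vector of larger absolute displacement by $A+B$. Every pair is a basis of $\mathbb Z^2$. Since $\theta$ is irrational, we always have $\alpha\ne\beta$, and both tend to zero.

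Initially $\alpha+\beta=1$, and after a step $\alpha+\beta$ equals the previous maximum. So each $\ell\in(0,1]$ has a unique pair with

$$\max(\alpha,\beta)<\ell\le\alpha+\beta. \tag{2}$$

Put $d_0=1$, and let $d_1>d_2>\cdots$ be the successive values of $\alpha$. The *level* of $\ell$ is the integer $h$ with $d_{h+1}<\ell\le d_h$. The pair of $\ell$ then has $\alpha=d_{h+1}$, so its vector $A$ depends only on the level. If this pair has $\beta<\alpha$, then $d_{h+2}=\alpha-\beta$ and the next level has vector $A+B$.

When a register holds $\ell$, a tick with $x_j<\ell$ is a *visit*. We need the following form of Slater's three-gap theorem [19].

**Lemma 5.** *Let $0<x_j\le\ell$. The vector from tick $j$ to the next visit is $A$ if $x_j<\ell-\alpha$, is $B$ if $x_j>\beta$, and is $A+B$ otherwise. That visit lies above $\alpha$ if and only if the vector is $A$.*

The three vectors are distinct modulo $2$. An automaton that knows $A$ modulo $2$ can therefore recognize visits above $\alpha$, although no register holds $\alpha$.

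In the following procedure, a visit is *high* if the vector leading to it from the preceding visit or load of the same call is congruent to $A$ modulo $2$.

**Procedure INC.**

1. Wait for a high visit and load it.
2. Wait for two more visits. If the second is high, load it and repeat this step.
3. Wait for a high visit, and load the visit that follows it. Add the vector between these two visits to the stored class of $A$ modulo $2$.

**Lemma 6.** *On ideal ticks, INC terminates, raises the level of the register by exactly one, and correctly updates the class of $A$.*

**Lemma 7.** *There are constants $c,C,C_1>0$, depending only on the path, with the following properties. For $j\in\mathbb Z$ we have $\|x_j\|\ge c(1+|j|)^{-C}$, and for $j\neq0$ we have $\|j\theta\|\ge c|j|^{-C}$. On ideal ticks, a call of INC that begins at a sufficiently late tick $j$ ends by tick $j^{C_1}$, provided that its register holds $1$ or some $x_{j'}$ with $0\le j'\le j$.*

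*Proof of Theorem 2.* Let $X$ and $Y$ be the levels of the two registers. Each can be incremented by INC. Each can be reset to zero by declaring, in the finite control, that the register holds $1$. When $X\ne Y$, the order of the registers tells which level is larger.

Suppose that $u>v\ge2$ and that $v$ divides the current value $X_0>0$ of $X$. Set $Y$ to $1$, and repeat the following until $Y>X$: increment $X$ exactly $u-v$ times, then increment $Y$ exactly $u$ times. After $i$ repetitions,

$$X-Y=X_0-iv-1.$$

This is never zero, so every comparison is valid. The loop stops at $i=X_0/v$, with $X=X_0u/v$.

Following Minsky [18], represent counters $c_1,c_2$ by $X=2^{c_1}3^{c_2}5^{q}$ with $q\ge1$, starting from $X=5$. The control keeps $X$ modulo $6$, which resolves zero tests. Increments use $(u,v)=(10,5)$ and $(15,5)$. Decrements use $(5,2)$ and $(5,3)$. An instruction that changes no counter uses $(25,5)$. On ideal ticks this simulates the machine exactly.

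We now pass to the actual ticks. Only a bounded number of calls of INC separates two loads of the same register. By Lemma 7, there is therefore $\gamma>0$, independent of the machine, such that a register consulted at tick $j$ holds either $1$ or some $x_{j'}$ with $j^\gamma\le j'<j$.

At tick $j$ the automaton uses only the number of wraps and the order between $x_j$ and the registers. By Lemma 7, $x_j$ is at distance at least $c(1+j)^{-C}$ from $0$, from $1$ and from $x_{j'}$. Passing to actual ticks moves $x_j$ and $x_{j'}$ by $O(e^{-\eta j^\gamma})$. If $T_0$ is large enough, no observation changes. By induction on $j$, the automaton behaves as it does on ideal ticks.

For a deterministic machine, let the automaton enter accepting locations for good when the machine halts. This gives undecidability. For a nondeterministic machine, let it guess the machine's choices and visit an accepting location whenever the distinguished instruction is executed. This gives $\Sigma^1_1$-hardness. ∎

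## 6 Case Study

The chain of Example 1 has eigenvalues $0$ and $(-3\pm\mathrm i\sqrt3)/2$, so it is separated. Its ticks are exactly ideal, with $\theta=2\pi/\sqrt3$, and we may take $T_0=\frac12$. To four decimal places,

$$d_1=0.6276,\qquad d_2=0.2552,\qquad d_3=0.1380,\qquad d_4=0.0208.$$

The first two calls of INC run as follows.

| | First call | Second call |
|---|---|---|
| Initial register value | $1$ | $0.4518$ |
| Vector $A$ | $(1,3)$ | $(2,7)$ |
| Load in step 1 | $x_1=0.9414$ | $x_8=0.3346$ |
| Visits in step 2 | $x_2,\ x_3$ | $x_{11},\ x_{14}$ |
| High visit in step 3 | $x_4=0.8242$ | $x_{27}=0.2590$ |
| Final load | $x_5=0.4518$ | $x_{30}=0.1418$ |
| New level | $1$ | $2$ |

By Theorem 2, no algorithm checks this path against deterministic three-clock automata. Three states is the minimum, because smaller chains have real spectrum and hence stable paths.

Silent edges are essential in this example. Without them, every clock value at an event is an integer multiple of $\pi/(3\sqrt3)$. Only finitely many such values lie below the largest constant of the automaton. The word is ultimately periodic, so acceptance becomes a question about a finite graph.

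## 7 Related Works

The closest work is that of Guan and Yu [14], whose model we use and whose decidability theorem concerns bounded time. Chen et al. [9] check CTMCs against timed automata, but their automata read random state executions rather than the distribution path.

For unbounded time, Chonev, Ouaknine and Worrell [10] showed that deciding the existence of zeros of exponential polynomials would require advances in Diophantine approximation. That is a barrier to finding an algorithm, whereas Theorem 1 rules one out for a richer class of properties. Our results do not decide the status of their zero problem.

In discrete time, Almagor et al. [3] decide prefix-independent $\omega$-regular properties of the sign patterns of simple linear recurrences. Karimov, Nieuwveld and Ouaknine [15] prove undecidability of first-order arithmetic theories built from non-degenerate recurrences with two simple dominant roots. Their formulas have access to the values of the sequence, while our automata see only threshold events.

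Miller [17] proved that timed automata with irrational constants have undecidable reachability. Such an automaton can start an exact irrational delay whenever it chooses. Here all constants are rational and the events cannot be controlled. In Theorem 1 they need not be periodic either.

Several ingredients are classical: clock wrapping, prime-power coding [18] and the three-gap theorem [19]. Restarting a simulation until its errors have died out is an idea from the undecidability of recurrence for lossy channel systems [1]. To our knowledge, the rigidity lemma and its use for copying counters, and the procedure INC, are new.

## 8 Conclusion

For timed automata with silent transitions, every stable distribution path of a rational CTMC has a decidable model-checking problem, and every persistent path has an undecidable one. This is a complete classification for separated chains and for one-frequency chains. The proof of Theorem 1 never uses that $Q$ is a rate matrix, so it applies to any linear system $\dot v=Qv$ with rational data.

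We have not settled paths with infinitely many events and $N(T)=o(T)$. Such a path requires a spectrum that is not separated and has at least two independent frequencies. We also do not know whether two clocks suffice for undecidability on the three-state cycle.

## A Appendices: Proofs

### A.1 Proof of Lemma 1

By Fact 1, the numbers $\omega_1,\dots,\omega_k,2\pi$ are linearly independent over $\mathbb Q$. By the Kronecker–Weyl theorem, $(\phi(t),\,t\bmod1)$ is equidistributed in $\mathbb T^k\times\mathbb R/\mathbb Z$, and its visits to any nonempty open set are syndetic.

For $t\ge1$ and $z\in\mathbb T^k$, let $E(t,z)$ be the set of $s\in[0,1]$ at which

$$s\mapsto\mathbb S\bigl(M(t+s,\,z\phi(s))\bigr)$$

is not locally constant. This family is definable, because $\phi$ is needed only on a bounded interval. Each $E(t,z)$ is finite, because the coordinates of $M(t+s,z\phi(s))$ are analytic in $s$. The events in $[t,t+1]$ form the set $t+E(t,\phi(t))$. Fact 4 now gives the first assertion.

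Put $\sigma(t,z)=\min(E(t,z)\cup\{2\})$. By Fact 4, the limit $\sigma(z)=\lim_{t\to\infty}\sigma(t,z)$ exists. It is definable, and so is

$$T_n(z)=\inf\{T\geq1:|\sigma(t,z)-\sigma(z)|\le1/n\text{ for all }t\ge T\}$$

for each integer $n\ge1$. Let $\Theta$ be the set of points at which $z\mapsto\sigma(z)$ and all the $T_n$ are continuous. It has full measure. For $z\in\Theta$, each $T_n$ is bounded near $z$, so

$$\sigma(t,z')\to\sigma(z)\qquad\text{as }t\to\infty\text{ and }z'\to z. \tag{3}$$

We claim that $\Theta_1=\{z\in\Theta:\sigma(z)\le1\}$ has positive measure. Suppose not. By (3), almost every $z$ then has an open neighbourhood on which $\sigma(t,\cdot)=2$ for all large $t$. Finitely many of these neighbourhoods cover measure as close to one as we wish. By equidistribution, the set of $t$ for which $[t,t+1]$ contains an event has density zero. Together with the first assertion this gives $N(T)=o(T)$, contrary to persistence.

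Next, if $z\in\Theta_1$, then $y=z\phi(\sigma(z))$ lies in $\Omega$. To see this, take a neighbourhood $U$ of $y$ and an open interval $J$. Consider the times $t$ at which $\phi(t)$ is close to $z$ and $\{t+\sigma(z)\}$ is close to the midpoint of $J$. They form a syndetic set. By (3), each sufficiently late such $t$ is followed by the event $t+\sigma(t,\phi(t))$, whose phase is in $U$ and whose fractional part is in $J$. Hence

$$\Theta_1\subseteq\{y\phi(-s):y\in\Omega,\ 0\le s\le1\}. \tag{4}$$

Let $W$ be the Zariski closure of $\Omega$ in $(\mathbb C^*)^k$. By (1), $W\subseteq\{F=0\}$. In cosine and sine coordinates, $\mathbb T^k$ is the set of real points of $(\mathbb C^*)^k$. So $W\cap\mathbb T^k$ is a real algebraic set of dimension at most $\dim_{\mathbb C}W$.

If $\dim_{\mathbb C} W\le k-2$, the right side of (4) would have measure zero. Thus $W$ has an irreducible component of dimension $k-1$, and $\Omega$ meets it in a Zariski dense set. This component is $\{P=0\}$ for an irreducible factor $P$ of $F$. The factor is not a monomial, and it can be taken with algebraic coefficients because $F$ has them. ∎

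### A.2 Proof of Lemma 2

(a) Choose finitely many nonempty open intervals such that every interval of length at least $\varepsilon$ in $(0,1)$ contains one of them. By Lemma 1, $\Omega$ is nonempty. So the events with fractional part in each chosen interval form a syndetic set. Take $L$ large enough for all of these sets.

(b) Write $F=\sum_u f_uz^u$ with $m$ nonzero terms, and take $K\ge\exp((6m)^{3m})$. Suppose that the assertion fails for some $L$. Then there are tuples of $K+1$ events, tending to infinity, such that each tuple lies in an interval of length $L$ and has distinct integer parts, while the differences of its fractional parts tend to zero.

Along a subsequence, the phase of the first event tends to some $y$, and the offsets from the first event tend to distinct integers $a_0,\dots,a_K$. By (1), these integers are zeros of

$$n\mapsto F(y\phi(n))=\sum_u f_uy^u\,(e^{\mathrm iu\cdot\omega})^n.$$

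For $u\ne u'$, the ratio $e^{\mathrm i(u-u')\cdot\omega}$ is transcendental by Fact 1, so it is not a root of unity. This contradicts Fact 3. ∎

### A.3 Proof of Lemma 3

Take $P$ from Lemma 1. Let $V$ be the complex vector space spanned by the monomials of $F$, and let $V_0\subseteq V$ consist of the multiples of $P$.

Remove from $\Omega\cap\{P=0\}$ the points that lie on another component of $\{F=0\}$. The remaining set is still Zariski dense in $\{P=0\}$, so an element of $V$ that vanishes on it lies in $V_0$. Since $V$ has finite dimension, we can choose $y_1,\dots,y_q$ in this set such that evaluation at these points is injective on $V/V_0$.

Injectivity is an open condition. We can therefore choose compact neighbourhoods $U_i\subseteq\mathbb T^k$ of the $y_i$ with two properties:

- $U_i\cap\{F=0\}\subseteq\{P=0\}$;
- evaluation remains injective on $V/V_0$ for any choice of points $y_i'\in U_i\cap\{P=0\}$.

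Since $y_i\in\Omega$, there is $R$ such that every interval $[n,n+R)$ contains, for each $i$, an event with phase in $U_i$. Choose two distinct monomials $z^u,z^v$ of $P$ and put $\nu=(u-v)\cdot\omega$. This number is real, algebraic and nonzero.

Now take $n_j,n_j'$ as in the statement, and an accumulation point $\zeta$. Pass to a subsequence along which $\phi(n'_j-n_j)\to g$ with $g^{u-v}=\zeta$. For each $i$ and $j$, choose an event in $[n_j,n_j+R)$ with phase in $U_i$. We may assume that these phases tend to $y'_i\in U_i$. By (1), $F(y'_i)=0$, and hence $P(y'_i)=0$.

The corresponding event of the other picture is shifted in time by $n_j'-n_j+o(1)$. Its phase tends to $gy'_i$, so (1) gives $F(gy_i')=0$.

Thus the polynomial $F(gz)$, which belongs to $V$, vanishes at $y'_1,\dots,y'_q$. It is therefore divisible by $P(z)$. Equivalently, the irreducible Laurent polynomial $P(g^{-1}z)$ divides $F(z)$.

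Every irreducible factor of $F$ is a scalar multiple of one with algebraic coefficients. So the ratio of the coefficients of $z^v$ and $z^u$ in $P(g^{-1}z)$ is algebraic. This ratio is $g^{u-v}$ times a nonzero algebraic number. Hence $\zeta$ is algebraic. ∎

### A.4 Proof of Lemma 4

(a) If the spectrum were real, every threshold function would have finitely many zeros. So $k=1$. Put $\Pi=2\pi/|\omega_1|$. Consider the set of $t\geq1$ for which $s\mapsto\mathbb S(M(t+s,\phi(s)))$ fails to be locally constant at some $s\in[0,\Pi]$. This set is definable. It contains $n\Pi\geq1$ exactly when $[n\Pi,(n+1)\Pi]$ contains an event. It is therefore unbounded, and by Fact 4 it contains a ray. So every late period contains an event.

(b) Some proposition $\langle s,I\rangle$ changes infinitely often. Hence, for an endpoint $p$ of $I$, the threshold function $f(t)=\mu_t(s)-p$ has arbitrarily large zeros. Its exponents are eigenvalues of $Q$. Let $a$ be their largest real part.

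If $a$ itself were an exponent of $f$, separation would make it the only one with real part $a$. Then $f$ would have no large zeros. So the exponents with real part $a$ are a simple pair $a\pm\mathrm i\xi$. Nonzero eigenvalues of a rate matrix have negative real part, so $a<0$. We obtain

$$f(t)=e^{at}\bigl(\rho\sin(\xi t-\psi)+r(t)\bigr),$$

where $\rho>0$, the number $e^{\mathrm i\psi}$ is algebraic, and both $r$ and $r'$ decay exponentially.

For large $j$ there is therefore exactly one zero near $\tau_j$. It is simple and exponentially close to $\tau_j$, and there are no other large zeros. Since $\mu_t(s)\to p$, an endpoint of $I$ different from $p$ is eventually irrelevant. So the late changes of $\langle s,I\rangle$ are exactly these zeros. This includes the case $I=[p,p]$. ∎

### A.5 Proof of Lemma 5

The vectors leading to later visits are exactly the $v\in\mathbb Z^2$ with positive first coordinate and $0<x_j+D(v)<\ell$. Write $v=aA+bB$, so that $D(v)=a\alpha-b\beta$. Since $|D(v)|<\ell\le\alpha+\beta$, the integers $a,b$ do not have opposite signs. The first coordinate is positive, so $a,b\ge0$. We use (2) in each of three cases.

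- If $x_j<\ell-\alpha$, then $x_j<\beta$, so $a\ge1$. The vector $A$ gives a visit, which is therefore the first. It lies above $\alpha$.
- If $x_j>\beta$, then $x_j+\alpha>\ell$, so $b\ge1$. The vector $B$ gives the first visit, at $x_j-\beta\le\ell-\beta\le\alpha$.
- If $\ell-\alpha\le x_j\le\beta$, then $a,b\ge1$. The vector $A+B$ gives the first visit, which lies in $[\ell-\beta,\alpha]$. ∎

### A.6 Proof of Lemma 6

Let the register have level $h$, so that $\alpha=d_{h+1}$. By Lemma 5, a visit other than the first of the call is high exactly when it lies in $(\alpha,\ell)$. Such visits keep occurring because $\theta$ is irrational. Loading one preserves the level. So step 1 terminates at level $h$.

Immediately after a load, the current position is $\ell>\beta$. The next visit is therefore at $\ell-\beta$. The visit after it is high exactly when $\ell-\beta<\ell-\alpha$, that is, when $\alpha<\beta$. In that case step 2 lowers $\ell$ by $\beta-\alpha$.

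Only finitely many pairs belong to level $h$, so these decrements are bounded away from zero. Hence step 2 terminates, at level $h$ and with $\beta<\alpha$.

In step 3 the high visit has position $x>\alpha>\beta$. The next vector is therefore $B$, and the loaded value satisfies

$$d_{h+2}=\alpha-\beta<x-\beta<\ell-\beta\le\alpha=d_{h+1}.$$

It has level $h+1$, whose vector is $A+B$. ∎

### A.7 Proof of Lemma 7

For $p\in\mathbb Z$ and $r\in\mathbb Z+\frac12$, we have

$$\mathrm i\xi(j\theta-p)=j(\mathrm i\pi)-\mathrm i\xi p,\qquad \mathrm i\xi(\tau_j-r)=\mathrm i\psi+j(\mathrm i\pi)-\mathrm i\xi r.$$

The numbers $\mathrm i\pi$ and $\mathrm i\psi$ are logarithms of algebraic numbers. By Fact 1, the first form is nonzero when $j\ne0$, and the second is always nonzero. Apply Fact 2 with $p$ nearest to $j\theta$ and $r$ nearest to $\tau_j$. This gives the two inequalities.

Let $m_A,m_B$ be the first coordinates of the pair of $\ell$. The identity

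$$m_A\beta+m_B\alpha=1$$

holds for the initial pair and is preserved by each Euclidean step. By (2), one of $\alpha,\beta$ is at least $\ell/2$. Suppose it is $\alpha$; the other case is symmetric. Then $m_B\le2/\ell$, so $\beta\geq\|m_B\theta\|\ge c(\ell/2)^C$, and $m_A\le1/\beta$. Also $|\alpha-\beta|\geq\|(m_A+m_B)\theta\|$. Hence

$$m_A,\ m_B,\ \alpha^{-1},\ \beta^{-1},\ |\alpha-\beta|^{-1}\ \le\ (2/\ell)^{O(1)}. \tag{5}$$

The proof of Lemma 5 applies, after translation, to any open interval of length $\ell$ in $(0,1)$. The sequence $(x_j)_{j\in\mathbb Z}$ is dense in both time directions. So it enters such an interval at least once in every $m_A+m_B\le(2/\ell)^{O(1)}$ ticks.

Consider a call beginning at tick $j$. Its register is at least $j^{-O(1)}$, and by (5) so is $\alpha$. Until the final load, the register stays above $\alpha$. All quantities in (5) are therefore at most $j^{O(1)}$ throughout the call. So step 2 has at most $j^{O(1)}$ repetitions, each lasting at most $j^{O(1)}$ ticks.

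Steps 1 and 3 each wait for at most two ticks in $(\alpha,\ell)$, and step 3 then waits for one more visit. If $\ell=1$, this interval has length $1-\{\theta\}$. If $\ell=x_{j'}$, it has length $x_{j'}-\alpha=x_{j'-m_A}$. This is at least $j^{-O(1)}$ whenever $0\le j'\le j^{O(1)}$. That condition holds in step 1 by hypothesis, and in step 3 by the bounds just obtained for steps 1 and 2. The whole call therefore lasts at most $j^{O(1)}$ ticks. ∎
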